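\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Local SGD with an Arbitrary Outer Optimizer:\\ Optimistic Risk Bounds and the Limit of Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local SGD, $M$ machines each process $K$ examples in each of $R$ rounds. Modern variants replace model averaging by an outer optimizer, such as Nesterov momentum, in the hope of keeping a linear speedup with few rounds. We determine, up to logarithmic factors, the best excess risk that any outer optimizer can guarantee for nonnegative, smooth and convex losses, at every noise level. It is the better of the risks of accelerated minibatch SGD and of SGD on a single machine. A linear speedup on $n=MKR$ examples therefore takes about $n^{1/4}$ rounds for noisy problems, and about $n^{1/2}$ rounds when one model fits every example. The lower bound lets the server see all gradients and choose a starting point, a step size and a batch size for every machine in every round. It rests on a new construction in which the fluctuations of SGD create a rotational force, and on a stability argument that compares SGD with its own time shift. In the noise-free-at-the-optimum case, the obstruction disappears if machines may fit their local batches by reusing them.
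\end{abstract}

\section{Introduction}

Parallel training is useful when $M$ machines reach the test error of serial SGD with a $1/M$ share of the work each, and communicate rarely while doing so. The first requirement is called linear speedup. Local SGD aims at the second by letting each machine run many steps between communications.

Lei, Sun and Liu~\cite{lei} used algorithmic stability to prove linear speedup in generalization for minibatch and local SGD, when each loss is nonnegative, smooth and convex. With $n$ examples, their guarantees need at least order $\sqrt n$ rounds. Their bound for minibatch SGD is \emph{optimistic}, meaning that it improves with the optimal risk $F(w^*)$, but it gains nothing from parallelism once $F(w^*)\lesssim1/n$. They left optimistic bounds for local SGD as an open problem.

Plain averaging is known to limit local SGD~\cite{glasgow}, and practice has moved beyond it. The server now treats the local updates as gradients and passes them to an \emph{outer optimizer}~\cite{hsu,slowmo,reddi,diloco}. There is a good reason to expect this to work. Without noise, outer Nesterov momentum turns $R$ rounds of $K$ gradient steps into an error of order $1/(KR^2)$ (Remark~\ref{rem:noiseless}). For smooth losses with small $F(w^*)$, the noise fades near the optimum, so one might expect nearly the same rate. The known lower bounds for intermittent communication~\cite{wbss,novoselov} do not exclude this, because their hard oracles need not be gradients of smooth convex losses.

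We show that no outer optimizer achieves it. Let the losses be $L$-smooth, let $\|w^*\|\le B$ and $F(w^*)\le F_\star$, and write
\[
\Ecal(k)=\frac{LB^2}{k}+\sqrt{\frac{LF_\star B^2}{k}}
\]
for the optimistic rate of learning from $k$ examples. Our contributions are the following.

\medskip
\noindent 1. We prove that local SGD with any outer optimizer has worst-case excess risk at least $\min\{LB^2/R^2,\Ecal(KR)\}$, up to logarithmic factors. This holds for every $M$ and every $F_\star\ge0$. When the second term is the smaller one, any number of machines improves on a single machine by at most a polylogarithmic factor in $R$.

\smallskip
\noindent 2. Two standard members of the class match this bound, up to the statistical term $\Ecal(n)$. This gives the optimistic rate of local SGD under the best outer optimizer, and the number of rounds that a linear speedup requires.

\smallskip
\noindent 3. We show that the obstruction comes from the local solver. For $F_\star=0$, if each machine solves a proximal problem on its $K$ examples instead of passing over them once, outer momentum attains the rate $\Ecal(n)$ in $O(M)$ rounds. Local SGD needs about $\sqrt n$ rounds.

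\medskip
The lower bound is the main result. It cannot come from a lack of information in the examples, as the third item shows. Our hard losses have bounded additive noise along the trajectory, and they exploit the fact that SGD is not time-reversible. Its fluctuations circulate, and we convert this circulation into a force that lets each machine discover only logarithmically many new directions per round.

Section~\ref{sec:work} reviews earlier work and Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:work}

\textbf{Stability and optimistic bounds}. Hardt, Recht and Singer~\cite{hardt} derived the stability of SGD from the nonexpansiveness of gradient steps, and~\cite{lei} extended on-average stability analysis to minibatch and local SGD. We use nonexpansiveness to prove a lower bound. The rate $\Ecal(n)$ and its optimality are due to Srebro, Sridharan and Tewari~\cite{sst}. Woodworth and Srebro~\cite{ws21} obtained the optimistic rate of accelerated minibatch SGD.

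\smallskip
\textbf{Local SGD and outer optimizers}. Local SGD with plain averaging was analyzed in~\cite{stich,wlocal}, and Glasgow, Yuan and Ma~\cite{glasgow} proved a sharp lower bound through the bias of its iterates. That argument does not cover a server that corrects the bias. Outer momentum and adaptive outer steps appear in~\cite{hsu,slowmo,reddi,diloco}, and Khaled et al.~\cite{khaled} give convergence guarantees for outer step sizes, momentum and acceleration. Charles and Rush~\cite{charles} observed that the averaged local update need not be a gradient field. Devolder, Glineur and Nesterov~\cite{dgn} showed that acceleration must accumulate the errors of an adversarial inexact oracle. Our result can be read as showing that SGD produces errors of this kind on its own.

\smallskip
\textbf{Intermittent communication}. The closest result is that of Woodworth, Bullins, Shamir and Srebro~\cite{wbss}. For general bounded-variance oracles, they showed that no algorithm beats both the minibatch and the single-machine baseline by more than a factor $\log^2M$. Their oracle jumps as the query point moves, and they single out the structure of statistical learning as a possible way around their bound. Indeed, for smooth losses, variance reduction can greatly reduce the number of rounds~\cite{wang,dahan}. Novoselov et al.~\cite{novoselov} recently studied the interpolation case $F_\star=0$. They prove that the baselines are optimal under a weak growth condition and that sample reuse helps, and they leave a gap for fresh gradients of sample losses. We determine the rate in that setting for all methods whose local solver is SGD, and we do so for every $F_\star$.

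\section{Problem Setup}\label{sec:setup}

Let $\rho$ be a distribution on examples $z$, let $f(w;z)$ be a loss on $\mathbb R^d$, and let $F(w)=\E_z[f(w;z)]$ be the population risk. Norms are Euclidean. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$.

\begin{definition}[Problem class]
The class $\Pcal(L,B,F_\star)$ consists of all pairs $(f,\rho)$, in any dimension, such that each $f(\cdot;z)$ is nonnegative, convex and $L$-smooth, and $F$ has a minimizer $w^*$ with $\|w^*\|\le B$ and $F(w^*)\le F_\star$.
\end{definition}

\begin{definition}[Local SGD with an outer optimizer]\label{def:method}
Fix $M,K,R\in\mathbb N$ and a radius $D\ge B$ that does not depend on the dimension. In each of $R$ rounds, the server sends to each of $M$ machines a point $y$ with $\|y\|\le D$, a step size $\eta\in[0,2/L]$ and a batch size $b\in\{1,\dots,K\}$. The machine sets $w_0=y$ and $T=\lfloor K/b\rfloor$, and runs
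\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\frac{\eta}{b}\sum_{k=1}^b\nabla f(w_t;z_{t,k}),\qquad t=0,\dots,T-1,
\end{equation}
on fresh independent examples from $\rho$. The server then receives all the gradients and loss values at the points $w_t$. The triples $(y,\eta,b)$ may differ between machines. They, and the final output $\hat w$, are arbitrary measurable functions of the earlier rounds and of the server's own randomness.
\end{definition}

The method uses at most $n=MKR$ examples. The definition includes minibatch SGD and its accelerated versions ($b=K$), ordinary local SGD ($b=1$), and any outer momentum, extrapolation or adaptive rule with bounded iterates. The results in~\cite{lei} also use order $n$ gradients, but draw them with replacement from a training set. Here each example is used once.

\section{Generalization of Local SGD with an Outer Optimizer}\label{sec:main}

\subsection{Lower Bound}

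The following theorem is proved in Section~\ref{sec:lower}.

\begin{theorem}[Lower Bound for Every Outer Optimizer]\label{thm:lower}
Let $L,B>0$, $F_\star\ge0$ and $M,K,R\in\mathbb N$. For every method as in Definition~\ref{def:method} there is a problem in $\Pcal(L,B,F_\star)$ on which
\[
\E[F(\hat w)]-F(w^*)\gtrsim\frac1{\log^{11}(2R)}\min\Big\{\frac{LB^2}{R^2\log(2KD/B)},\ \Ecal(KR)\Big\}.
\]
The dimension of the problem is polynomial in $M,K,R$ and $D/B$.
\end{theorem}

\begin{remark}[Noise is the cause]\label{rem:noiseless}
Suppose that $f(\cdot;z)=F$ for all $z$. Then $K$ steps of size $\eta=1/L$ from $y$ satisfy
\[
F(w_K)\le F(u)+\frac{L}{2K}\big(\|y-u\|^2-\|w_K-u\|^2\big)\qquad\text{for all }u.
\]
This is the only property of a step used in the analysis of~\cite{beck}, so outer Nesterov momentum has error $O(LB^2/(KR^2))$. Theorem~\ref{thm:lower} shows that noise can cancel this gain of a factor $R$, even if all losses vanish at $w^*$.
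\end{remark}

\begin{remark}[Step size schedules]
If the step size changes $k-1$ times within each round, we can split the round into $k$ rounds. The theorem then applies with $kR$ in place of $R$. Step decay with logarithmically many stages therefore gains only logarithmic factors.
\end{remark}

\subsection{Matching Upper Bound and Linear Speedup}

The next theorem follows from known arguments, which we give in Section~\ref{sec:upper}.

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a method as in Definition~\ref{def:method}, with $D=B$, such that on every problem in $\Pcal(L,B,F_\star)$,
\[
\E[F(\hat w)]-F(w^*)\lesssim\Ecal(n)+\min\Big\{\frac{LB^2}{R^2},\ \Ecal(KR)\Big\}.
\]
\end{theorem}

For $F_\star\le LB^2$, the term $\Ecal(n)$ is unavoidable for any learner with $n$ examples~\cite{sst}. The two theorems thus identify the optimal risk of the class up to logarithmic factors.

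\begin{corollary}[Rounds Needed for Linear Speedup]\label{cor:rounds}
There is a universal constant $C$ with the following property. Suppose that a method as in Definition~\ref{def:method} has expected excess risk at most $C_0\Ecal(n)$ throughout $\Pcal(L,B,F_\star)$, and that $M\ge CC_0^2\log^{22}(2R)$. Then
\[
R^2\log^{11}(2R)\log(2KD/B)\gtrsim\frac{LB^2}{C_0\,\Ecal(n)}.
\]
Conversely, $R^2\ge LB^2/\Ecal(n)$ suffices for excess risk $O(\Ecal(n))$.
\end{corollary}

\begin{proof}
Since $\Ecal(KR)\ge\sqrt M\,\Ecal(n)$, the condition on $M$ forces the first term to attain the minimum in Theorem~\ref{thm:lower}. The converse is Theorem~\ref{thm:upper}.
\end{proof}

Up to logarithms, the required number of rounds is $n^{1/4}$ for $F_\star=LB^2$ and $n^{1/2}$ for $F_\star=0$. It does not decrease when the number of machines is small, as long as it is at least polylogarithmic.

\subsection{The Effect of Reusing Local Examples}

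We now change the local solver. Given $y$ and a fresh batch $S$ of $K$ examples with empirical risk $F_S$, a machine returns
\begin{equation}\label{eq:prox}
P_S(y)=\arg\min_w\Big\{F_S(w)+\frac\theta2\|w-y\|^2\Big\},\qquad\theta=\frac{4L}K.
\end{equation}
We assume an exact solution, which stands for running many local passes over $S$.

\begin{theorem}[Linear Speedup with Local Reuse]\label{thm:reuse}
Let $R\ge2$. With the local solver~\eqref{eq:prox}, there is an outer optimizer such that on every problem in $\Pcal(L,B,0)$,
\[
\E[F(\hat w)]\lesssim\frac{LB^2}{KR^2}+\frac{LB^2}{n}.
\]
\end{theorem}

\begin{remark}[Comparison]
The bound is $O(\Ecal(n))$ once $R\ge M$. It is smaller than the lower bound of Theorem~\ref{thm:lower} by a factor of $\min\{K,R,M\}$, up to logarithms, with the same examples and rounds. We include it for this contrast. The benefit of reuse under interpolation is also shown in~\cite{novoselov}, and the view of local proximal steps as gradients of Moreau envelopes appears in~\cite{exprox}.
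\end{remark}

\section{Proofs on the Lower Bound}\label{sec:lower}

Replacing a loss $f(w;z)$ by $\frac12LB^2f(w/B;z)$ shows that it suffices to treat $L=2$ and $B=1$. Thus $\eta\le1$, and we will construct $1$-smooth losses.

The starting point is the classical hard function of Nemirovski and Yudin~\cite{ny}, a maximum of $N$ pieces that reveal $N$ hidden directions in order. Many local steps would normally uncover many pieces. We add to each piece a quadratic function of auxiliary variables, and put all the noise on these variables. The quadratics are designed so that descending along a piece raises all earlier pieces relative to it. The earlier pieces then take over again, and progress stalls.

\subsection{A Family of Quadratics with a Rotational Response}

For SGD on a quadratic with Hessian $H$ and noise in the direction $\be$, the stationary second moment solves an equation of the form~\eqref{eq:lyap} below. The next lemma controls this solution for all mixtures of $N$ Hessians at once. Here $\be$ is the first basis vector and ${}^*$ is the conjugate transpose.

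\begin{lemma}\label{lem:rotor}
There is a universal constant $c_1>0$ such that the following holds for $N\ge3$. Put $\beta=1/(6\log N)$, $\alpha=c_1\beta$ and $\lambda=\alpha^2$. There are Hermitian matrices $H_1,\dots,H_N$ of order $N+2$ and a number $\vartheta\asymp\alpha^{10}$, $\vartheta\le1$, with these properties.
\begin{enumerate}[(a)]
\item For all $j,l$ we have $\frac\lambda2I\preceq H_l\preceq4I$, $\be^*H_l\be=2$ and $\|H_j-H_l\|_{\rm op}\le8\lambda^2$.
\item Let $p$ be a probability vector, $H=\sum_kp_kH_k$ and $\tau\in[0,\lambda^2]$. The equation
\begin{equation}\label{eq:lyap}
H\Gamma+\Gamma H+\tau H\Gamma H=\be\be^*
\end{equation}
has a unique solution. It satisfies $\tr\Gamma\lesssim1$ and
\begin{equation}\label{eq:order}
\tfrac12\tr\big((H_j-H_l)\Gamma\big)\ge\vartheta\sum_{k=j+1}^lp_k\qquad\text{for all }j\le l.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ below do not depend on $N$ or on $c_1$, which we take sufficiently small.

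\emph{Step 1: the matrices.} Let $\psi(t)=\exp(-\frac13(1+\ii t)^\beta)$ for real $t$, using the principal branch. Since $0<\beta<1$, there is a positive stable random variable $Z$ with $\E e^{-sZ}=\exp(-s^\beta/3)$ for $\re s>0$~\cite[Section XIII.6]{feller}. Hence the matrix with entries $\psi(l-k)=\E[e^{-Z}e^{-\ii lZ}e^{\ii kZ}]$ is positive semidefinite, and its diagonal is at most $1$. We can therefore choose $a_1,\dots,a_N\in\C^N$ with
\[
a_l^*a_k=\lambda^4\psi(l-k),\qquad\|a_l\|\le\lambda^2.
\]
Define
\[
H_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad
h=H_0\begin{pmatrix}\ii\alpha\\1\end{pmatrix},\quad
H(a)=\begin{pmatrix}H_0&ha^*\\ah^*&\lambda I_N\end{pmatrix},\quad H_l=H(a_l).
\]
The eigenvalues of $H_0$ are $1$ and $3$, and $\|h\|\le4$. The off-diagonal part of $H_l$ has norm at most $4\lambda^2\le\lambda/2$. This proves (a).

\emph{Step 2: the response to a mixture.} We have $H=H(a)$ with $a=\sum_kp_ka_k$. The map $\mathcal L(Y)=HY+YH+\tau HYH$ satisfies $\langle Y,\mathcal LY\rangle\ge\lambda\|Y\|^2$ in the Frobenius inner product. So~\eqref{eq:lyap} has a unique solution, which is Hermitian.

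Write $a=r\hat a$ with $\|\hat a\|=1$ and $0\le r\le\lambda^2$. The subspace $\C^2\oplus\C\hat a$ contains $\be$ and is invariant under $H$, so $\Gamma$ is supported on it. On this subspace, write
\[
H=\begin{pmatrix}H_0&rh\\rh^*&\lambda\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}P&\zeta^*\\\zeta&\nu\end{pmatrix},
\]
where $\zeta$ is a row vector of length two. Direct calculation shows that
\[
P_0=\frac1{24}\begin{pmatrix}7&-2\\-2&1\end{pmatrix}\quad\text{satisfies}\quad
H_0P_0=\begin{pmatrix}1/2&-1/8\\1/8&0\end{pmatrix},
\]
and hence $H_0P_0+P_0H_0=\operatorname{diag}(1,0)$. For $\Gamma_0=\operatorname{diag}(P_0,0)$ this gives $\|\mathcal L\Gamma_0-\be\be^*\|=O(r+\tau)=O(\lambda^2)$. Therefore $\|\Gamma-\Gamma_0\|=O(\lambda)$, and $\tr\Gamma\lesssim1$.

The lower left block of~\eqref{eq:lyap} reads
\[
\zeta(H_0+\lambda I)+rh^*P+r\nu h^*+\tau\big[(rh^*P+\lambda\zeta)H_0+(rh^*\zeta^*+\lambda\nu)rh^*\big]=0.
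\]
Since $P=P_0+O(\lambda)$ and $\nu=O(\lambda)$, we obtain $\zeta=-rh^*P_0H_0^{-1}+O(\lambda r)$. Thus $\zeta h=-rg$ for a complex number
\[
g=h^*P_0H_0^{-1}h+O(\lambda)
=\begin{pmatrix}-\ii\alpha&1\end{pmatrix}H_0P_0\begin{pmatrix}\ii\alpha\\1\end{pmatrix}+O(\lambda)
=\frac{\ii\alpha}4+O(\alpha^2).
\]
(If $r=0$, take $g=\ii\alpha/4$.) Now $\tr(H_l\Gamma)=\tr(H_0P)+\lambda\nu-2\re(g\,a_l^*a)$, so
\begin{equation}\label{eq:integral}
\tfrac12\tr\big((H_j-H_l)\Gamma\big)=\lambda^4\sum_kp_k\int_{j-k}^{l-k}\re\big(g\psi'(t)\big)\,dt.
\end{equation}

\emph{Step 3: the sign.} We have $g\psi'(t)=\frac\beta3(-\ii g)(1+\ii t)^{\beta-1}\psi(t)$. For $|t|\le N-1$ we have $|1+\ii t|^\beta\le N^\beta=e^{1/6}$. The arguments of the three factors therefore satisfy
\[
|\arg(-\ii g)|=O(\alpha)\le\frac{\beta\pi}4,\qquad
|\arg(1+\ii t)^{\beta-1}|\le\frac{(1-\beta)\pi}2,\qquad
|\arg\psi(t)|\le\frac{e^{1/6}}3\cdot\frac{\beta\pi}2\le\frac{\beta\pi}4.
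\]
Their sum is at most $\pi/2$, so the integrand in~\eqref{eq:integral} is nonnegative. For $t\in[-1,0]$, the sum is at most $\pi/4+\beta\pi/2\le\pi/3$ and $|g\psi'(t)|\gtrsim\alpha\beta$, so the integrand is at least a constant times $\alpha\beta$. If $j<k\le l$, the interval of integration contains $[-1,0]$. This proves~\eqref{eq:order} with $\vartheta\asymp\lambda^4\alpha\beta\asymp\alpha^{10}$.
\end{proof}

\begin{remark}[Origin of the effect]
The imaginary part of $g$ comes from the antisymmetric part of $H_0P_0$. This is the stationary circulation of a gradient system driven by anisotropic noise, known in physics as the Brownian gyrator~\cite{gyrator} and noted for SGD in~\cite{soatto}. The logarithmic loss in turning it into a one-sided order among $N$ pieces parallels the logarithmic norm of triangular truncation~\cite{kp}.
\end{remark}

\subsection{The Hard Losses}

For a continuous convex function $\Psi$ on a Hilbert space, let $\env\Psi(w)=\min_u\{\Psi(u)+\frac12\|u-w\|^2\}$ be its Moreau envelope. This function is convex and $1$-smooth. The minimizer $w'$, called the proximal point, is characterized by $w-w'\in\partial\Psi(w')$, and $\nabla\env\Psi(w)=w-w'$~\cite{bc}.

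\paragraph{Parameters.} Choose an integer $N\asymp R\log(2R)$ such that $N>RQ$, where $Q=\lceil\log_2N\rceil+7$. Take $\alpha,\lambda,\vartheta$ and $H_l$ from Lemma~\ref{lem:rotor}, and put $\Lambda=\lambda^2/2$ and $\mu=\Lambda\lambda/4$. For a small universal constant $c_2$, set
\begin{equation}\label{eq:eps}
\eps=c_2\min\bigg\{\frac{\alpha^8}{N^2\log(2KD)},\ \max\Big\{\frac\vartheta{KN},\sqrt{\frac{\vartheta F_\star}{KN}}\Big\}\bigg\},
\end{equation}
and let
\[
G=\eps\sqrt N,\qquad\gamma=\frac\eps{8N},\qquad\sigma^2=\frac{2KG^2}\vartheta.
\]
These choices give
\begin{equation}\label{eq:cond}
G^2\alpha^{-8}\log(2KD)\le8c_2\gamma,\qquad G^2\le\gamma/8,\qquad\sigma^2\le\max\{\eps/8,\,2F_\star\}.
\end{equation}
Since $\alpha\asymp1/\log(2R)$, the right-hand side in Theorem~\ref{thm:lower} is $O(\eps)$. It suffices to prove a lower bound of $\eps/16$.

\paragraph{Losses.} A model is a pair $w=(x,X)$ with $x\in\mathbb R^{d_1}$ and $X\in\C^{(N+2)\times d_2}$. We view the second factor as a real Euclidean space with inner product $\re\tr(X^*Y)$. For orthonormal vectors $v_1,\dots,v_N\in\mathbb R^{d_1}$, define
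\begin{gather*}
\ell_j(x)=\big(\eps-G\langle v_j,x\rangle\big)_++(N-j)\gamma,\qquad q_l(X)=\frac\Lambda2\tr(X^*H_lX),\\
\Psi(x,X)=\max_{1\le j\le l\le N}\big\{\ell_j(x)+q_l(X)\big\},\qquad\Phi=\env\Psi.
\end{gather*}
An example $z$ is a uniformly random column index in $\{1,\dots,d_2\}$ with an independent uniform sign. Let $\xi_z$ be the model whose only nonzero part is $\pm\sigma\be$ in that column of $X$. The loss is
\[
f(\cdot;z)=\env\big[(A_z)_+\big],\qquad A_z(u)=\Psi(u+\xi_z)+\langle\xi_z,u\rangle+\sigma^2-\frac\eps2.
\]

\begin{lemma}\label{lem:loss}
Let $w=(x,X)$, and let $w'$ be its proximal point for $\Psi$.
\begin{enumerate}[(a)]
\item We have $f(w;z)\ge\Phi(w)+\langle\xi_z,w\rangle+(\sigma^2-\eps)/2$. If $\Psi(w')+\langle\xi_z,w'\rangle>\eps/2$, then equality holds and $\nabla f(w;z)=\nabla\Phi(w)+\xi_z$.
\item The problem belongs to $\Pcal(2,1,F_\star)$.
\item If $\langle v_N,x\rangle\le0$, then $F(w)-F(w^*)\ge\eps/4$.
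\end{enumerate}
\end{lemma}

\begin{proof}
(a) Substituting $u=u'-\xi_z$ gives
\[
A_z(u)+\tfrac12\|u-w\|^2=\Psi(u')+\tfrac12\|u'-w\|^2+\langle\xi_z,w\rangle+\frac{\sigma^2-\eps}2.
\]
This is minimized at $u'=w'$, where $A_z(u)=\Psi(w')+\langle\xi_z,w'\rangle-\eps/2$. Since $(A_z)_+\ge A_z$, the inequality follows. If $A_z$ is positive at this minimizer, it is also the minimizer for $(A_z)_+$, and the gradient is $w-w'+\xi_z$.

(b) Each loss is nonnegative, convex and $1$-smooth. Let $x^*=N^{-1/2}\sum_jv_j$ and $w^*=(x^*,0)$, so that $\|w^*\|=1$. The risk is convex and even in $X$, which gives $F(x,X)\ge F(x,0)$. The point $x^*$ minimizes every $\ell_j$, so $A_z(x,X)\ge A_z(x^*,X)$ for all $x$ and $X$. This gives $F(x,0)\ge F(w^*)$, and $w^*$ is a minimizer.

We have $\Psi(w^*)\le\eps/8$, so $A_z(w^*-\xi_z)\le\eps/8-\eps/2<0$. Hence
\begin{equation}\label{eq:fstar}
F(w^*)\le\sigma^2/2.
\end{equation}
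Also $A_z(w^*)\le\eps/8+\Lambda\sigma^2+\sigma^2-\eps/2$, so $F(w^*)=0$ if $\sigma^2\le\eps/8$. By~\eqref{eq:cond}, $F(w^*)\le F_\star$ in either case.

(c) The function $\Psi$ is at least the affine function $\eps-G\langle v_N,x\rangle$, so $\Phi(w)\ge\eps-G^2/2$. Part (a) and $\E\xi_z=0$ give $F(w)\ge(\sigma^2+\eps-G^2)/2$. Subtract~\eqref{eq:fstar} and use $G^2\le\eps/2$.
\end{proof}

\subsection{One Round on One Machine}

Suppose that the examples of a machine have distinct columns and that the gradient formula in Lemma~\ref{lem:loss}(a) applies. Then~\eqref{eq:sgd} becomes
\begin{equation}\label{eq:rec}
w_{t+1}=w_t-\eta\nabla\Phi(w_t)-\eta\Big(0,\frac\sigma{\sqrt b}\,\be u_t^*\Big),\qquad\|w_0\|\le D,
\end{equation}
where the vectors $u_t$ are orthonormal. In this subsection we study~\eqref{eq:rec} as a deterministic recursion.

The function $\Psi$ depends on $X$ only through $XX^*$. We may therefore append countably many zero columns to $X$, extend $(u_t)$ to an orthonormal family indexed by $\mathbb Z$, and continue~\eqref{eq:rec} for all $t\ge0$. The first $T$ steps are unchanged.

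Let $w_t'=(x_t',X_t')$ be the proximal point of $w_t$. Call a pair $(j,l)$ \emph{active} at time $t$ if it attains the maximum defining $\Psi(w_t')$. Since $\nabla\Phi(w_t)\in\partial\Psi(w_t')$, there is a probability distribution on the active pairs, with marginals $\pi_t$ in $j$ and $p_t$ in $l$, such that
\begin{equation}\label{eq:grad}
\nabla\Phi(w_t)=\Big(-G\sum_j\tilde\pi_{t,j}v_j,\ \Lambda\bar H_tX_t'\Big),\qquad0\le\tilde\pi_{t,j}\le\pi_{t,j},\quad\bar H_t=\sum_lp_{t,l}H_l.
\end{equation}
In particular $X_t'=(I+\Lambda\bar H_t)^{-1}X_t$, and
\begin{equation}\label{eq:X}
X_{t+1}=W_tX_t-\frac{\eta\sigma}{\sqrt b}\be u_t^*,\qquad
W_t=\big(I+(1-\eta)\Lambda\bar H_t\big)(I+\Lambda\bar H_t)^{-1}.
\end{equation}
Lemma~\ref{lem:rotor}(a) gives $0\preceq W_t\preceq(1-\eta\mu)I$.

The weights $p_t$ depend on the trajectory, and we have no direct control over how they vary. The next lemma shows that $X_t$ is nevertheless close to equilibrium for the current weights. Put $\delta=\eta\sigma^2/b$.

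\begin{lemma}[Stability under a Time Shift]\label{lem:track}
Assume $\eta KG^2\ge\gamma/2$. There are an integer $t_1$ and numbers $\kappa_t\ge0$ with
\[
\eta t_1\lesssim\frac{\log N\log(2KD)}\mu,\qquad\sum_{t\ge t_1}\eta\kappa_t^2\le\frac{2G^2}{\mu^3},
\]
such that for all $t\ge0$ and $j\le l$,
\[
q_j(X_t')-q_l(X_t')\ge\vartheta\delta\sum_{k=j+1}^lp_{t,k}-\omega_t,\qquad
0\le\omega_t\lesssim\lambda^2\big(\sqrt{\Lambda\delta}\,\kappa_t+\Lambda\kappa_t^2\big),
\]
where $\omega_t$ does not depend on $j$ or $l$.
\end{lemma}

\begin{proof}
\emph{Step 1: compare the trajectory with its shift.} Let $U$ be a unitary operator with $u_t^*U=u_{t+1}^*$ for all $t$, and put $\tilde w_t=(x_t,X_tU)$. The function $\Phi$ is invariant under $X\mapsto XU$. Hence the sequences $(\tilde w_t)$ and $(w_{t+1})$ both follow~\eqref{eq:rec} with the same noise vectors $u_{t+1}$. Their difference $\Delta_t=w_{t+1}-\tilde w_t$ satisfies
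\[
\Delta_{t+1}=\Delta_t-\eta g_t,\qquad g_t=\nabla\Phi(w_{t+1})-\nabla\Phi(\tilde w_t).
\]
Superscripts $x$ and $X$ will denote the two parts of a vector. The function $\Psi(x,X)-\mu\|X\|^2$ is convex, and the proximal points of $w_{t+1}$ and $\tilde w_t$ differ by $\Delta_t-g_t$. Therefore
\[
\langle g_t,\Delta_t\rangle\ge2\mu\|\Delta_t^X-g_t^X\|^2+\|g_t\|^2\ge\max\big\{\|g_t\|^2,\ \mu\|\Delta_t^X\|^2\big\}.
\]
As $\eta\le1$, it follows that
\begin{equation}\label{eq:contract}
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\eta\mu\|\Delta_t^X\|^2.
\end{equation}
By~\eqref{eq:grad}, $\|\Delta_t^x\|=\|x_{t+1}-x_t\|\le\eta G$. So $\|\Delta_{t+1}\|^2\le(1-\eta\mu)\|\Delta_t\|^2+\eta\mu(\eta G)^2$, and
\[
\|\Delta_t\|^2\le e^{-\eta\mu t}\|\Delta_0\|^2+(\eta G)^2.
\]
We have $\|\Delta_0\|\le2D+\eta\sigma+\eta G$, and the assumption gives $\eta G\ge1/(16KN^{3/2})$. Thus
\[
\frac{\|\Delta_0\|}{\eta G}\le32DKN^{3/2}+\sqrt{2K/\vartheta}+1.
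\]
We can therefore choose $t_1$ as stated with $\|\Delta_{t_1}\|^2\le2(\eta G)^2$. Put $\kappa_t=\|\Delta_t^X\|/(\eta\mu)$. Summing~\eqref{eq:contract} from $t_1$ onward gives the bound on $\sum_{t\ge t_1}\eta\kappa_t^2$.

\emph{Step 2: a nearly shift-invariant state is near equilibrium.} Fix $t$ and define
\[
Y=-\frac{\eta\sigma}{\sqrt b}\sum_{k\ge0}W_t^k\be u_{t-1-k}^*,\qquad\text{so that}\qquad YU=W_tY-\frac{\eta\sigma}{\sqrt b}\be u_t^*.
\]
By~\eqref{eq:X}, $(X_t-Y)U=W_t(X_t-Y)-\Delta_t^X$. Taking norms gives $\|X_t-Y\|\le\kappa_t$. For $Y'=(I+\Lambda\bar H_t)^{-1}Y$ we then have $\|X_t'-Y'\|\le\kappa_t$.

Orthonormality of the $u_k$ gives $YY^*=W_tYY^*W_t+\eta\delta\,\be\be^*$. Substituting the formula for $W_t$ shows that $\Gamma=(\Lambda/\delta)Y'Y'^*$ solves~\eqref{eq:lyap} with $H=\bar H_t$ and $\tau=(2-\eta)\Lambda\le\lambda^2$. Lemma~\ref{lem:rotor}(b) now yields
\[
\|Y'\|^2\lesssim\delta/\Lambda,\qquad q_j(Y')-q_l(Y')\ge\vartheta\delta\sum_{k=j+1}^lp_{t,k}.
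\]
By Lemma~\ref{lem:rotor}(a), replacing $Y'$ by $X_t'$ changes $q_j-q_l$ by at most $\omega_t=4\Lambda\lambda^2\kappa_t(2\|Y'\|+\kappa_t)$.
\end{proof}

\begin{lemma}[Progress in One Round]\label{lem:round}
Suppose that $0\le J\le N-Q$ and $G|\langle v_j,x_0\rangle|\le\gamma/8$ for all $j>J$. Then no pair $(i,l)$ with $i>J+Q$ is active at any time $t<T$.
\end{lemma}

\begin{proof}
For $j>J$ let $s_j=\eta G^2\sum_{t<T}\pi_{t,j}$, which bounds the total descent along $v_j$. By~\eqref{eq:grad} and $G^2\le\gamma/8$, for $t<T$ we have
\[
-\gamma/8\le G\langle v_j,x_t'\rangle\le s_j+\gamma/4.
\]
Since $\ell_j(x)=\eps-\min\{\eps,G\langle v_j,x\rangle\}+(N-j)\gamma$, this implies
\begin{equation}\label{eq:gap}
\ell_i(x_t')-\ell_j(x_t')\le\min\{\eps,s_j\}-\gamma/2\qquad\text{for }i>j>J,\ t<T.
\end{equation}
If $s_j<\gamma/2$, then each pair $(i,l)$ with $i>j$ has a smaller value than $(j,l)$ and is never active. So it suffices to show that $s_{J+Q}<\gamma/2$. This is immediate if $\eta TG^2<\gamma/2$. Assume otherwise. Then Lemma~\ref{lem:track} applies, and $Tb\le K$ gives
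\begin{equation}\label{eq:half}
\gamma\le2\eta TG^2\le\vartheta\delta.
\end{equation}

Fix $j>J$ and $t<T$. We claim that
\begin{equation}\label{eq:block}
\vartheta\delta\sum_{i>j}\pi_{t,i}\le\min\{\eps,s_j\}+\omega_t.
\end{equation}
There is nothing to prove if no pair $(i,l)$ with $i>j$ is active. Otherwise, choose such a pair with the largest $l$. Its value is at least that of $(j,j)$, so~\eqref{eq:gap} gives $q_j(X_t')-q_l(X_t')\le\min\{\eps,s_j\}$. Every active pair with first index above $j$ has its second index in $\{j+1,\dots,l\}$. Hence $\sum_{i>j}\pi_{t,i}\le\sum_{k=j+1}^lp_{t,k}$, and Lemma~\ref{lem:track} proves the claim.

Use $\pi_{t,j+1}\le1$ for $t<t_1$, and use~\eqref{eq:block} afterwards. With~\eqref{eq:half}, we obtain
\begin{equation}\label{eq:halving}
s_{j+1}\le\tfrac12\min\{\eps,s_j\}+\Omega,\qquad
\Omega=\eta t_1G^2+\frac{G^2}{\vartheta\delta}\sum_{t_1\le t<T}\eta\omega_t.
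\end{equation}
The Cauchy--Schwarz inequality and~\eqref{eq:half} give
\[
\sum_{t_1\le t<T}\eta\kappa_t\le\sqrt{2\eta TG^2/\mu^3}\le\sqrt{\vartheta\delta/\mu^3}.
\]
Recall that $\lambda=\alpha^2$, $\Lambda\asymp\alpha^4$, $\mu\asymp\alpha^6$ and $\vartheta\asymp\alpha^{10}$. Using $\vartheta\delta\ge\gamma$, we find
\begin{align*}
\Omega&\lesssim\frac{G^2\log N\log(2KD)}\mu+G^2\lambda^2\sqrt{\frac\Lambda{\vartheta\mu^3}}+\frac{G^4\lambda^2\Lambda}{\gamma\mu^3}\\
&\lesssim G^2\alpha^{-7}\log(2KD)+G^2\alpha^{-8}+G^4\alpha^{-10}/\gamma.
\end{align*}
By~\eqref{eq:cond}, this is $O(c_2\gamma)$. So $\Omega\le\gamma/8$ if $c_2$ is small enough. Iterating~\eqref{eq:halving} from $j=J+1$ and using $2^{Q-1}\ge64N$ gives
\[
s_{J+Q}\le2^{-(Q-1)}\eps+\gamma/4\le3\gamma/8.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We hide the directions by a random rotation, as in~\cite{ws16}. Let $v_1,\dots,v_N$ be a uniformly random orthonormal family. Let $\Psi_r$ be defined like $\Psi$, but using only the pairs $(j,l)$ with $j\le rQ$, and put $\Phi_r=\env\Psi_r$.

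Consider an \emph{ideal run} of the method. In round $r$, the loss and its gradient at $w$ are replaced by
\[
\Phi_r(w)+\langle\xi_z,w\rangle+(\sigma^2-\eps)/2\qquad\text{and}\qquad\nabla\Phi_r(w)+\xi_z.
\]
The ideal run uses the same examples and the same server randomness as the true run. Its starting points in round $r$ depend on the hidden directions only through $v_1,\dots,v_{(r-1)Q}$. Let $\mathcal G$ be the event that, in the ideal run, the following hold for every round $r$ and every machine, with starting point $(x_0,X_0)$.
\begin{enumerate}[(i)]
\item We have $G|\langle v_j,x_0\rangle|\le\gamma/8$ for all $j>(r-1)Q$.
\item The examples used by this machine in this round have distinct columns.
\item Each of these columns of $X_0$ has norm at most $\eps/(4\sigma)$.
\end{enumerate}
Given the past, each $v_j$ in (i) is uniform on the unit sphere of a subspace of dimension at least $d_1-N$. The columns in (iii) are uniform and independent of $X_0$. Markov's inequality and a union bound give
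\[
\Pr(\mathcal G^c)\le MR\Big(\frac{64NG^2D^2}{\gamma^2(d_1-N)}+\frac{K^2}{d_2}+\frac{16K\sigma^2D^2}{\eps^2d_2}\Big).
\]
Since $G/\gamma=8N^{3/2}$ and $\sigma^2/\eps^2=2KN/\vartheta$, this is at most $1/4$ for some $d_1,d_2$ that are polynomial in $M,K,R,D$.

We show by induction on $r$ that the two runs agree on $\mathcal G$. Fix a machine in round $r$. By (ii), we may consider the recursion~\eqref{eq:rec} from its starting point. By (i) and Lemma~\ref{lem:round}, only pairs with first index at most $rQ$ are active for $t<T$. Hence $w_t'$ is also the proximal point for $\Psi_r$, and $\Phi$ and $\Phi_r$ have the same value and gradient at $w_t$. The recursion is therefore the ideal run.

Since $N>RQ$, the component along $v_N$ does not move, and $\Psi(w_t')\ge\eps-\gamma/8$. By~\eqref{eq:X}, the norm of a column cannot increase before that column is sampled. So (iii) gives $|\langle\xi_z,w_t'\rangle|\le\eps/4$ for each example $z$ used at step $t$. The condition in Lemma~\ref{lem:loss}(a) thus holds, and the true losses return the same values and gradients as the ideal ones. This completes the induction.

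The output $(\hat x,\hat X)$ of the ideal run does not change when $v_N$ is replaced by $-v_N$. Thus $\langle v_N,\hat x\rangle\le0$ with probability at least $1/2$. With probability at least $1/4$, this event and $\mathcal G$ both occur, and then Lemma~\ref{lem:loss}(c) gives $F(\hat w)-F(w^*)\ge\eps/4$. The expected excess risk is therefore at least $\eps/16$ on average over $v_1,\dots,v_N$, and so for some fixed choice. Together with~\eqref{eq:eps} and Lemma~\ref{lem:loss}(b), this proves the theorem.\qed

\section{Proofs on the Upper Bounds}\label{sec:upper}

We use two published results.

\begin{lemma}[{\cite[Theorem 1]{ws21}}]\label{lem:ws}
There is an accelerated minibatch SGD method with the following guarantee on $\Pcal(L,B,F_\star)$. It makes $R$ steps with batches of $k$ fresh examples, evaluates gradients only in the ball of radius $B$, and has expected excess risk $O(LB^2/R^2+\Ecal(kR))$.
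\end{lemma}

\begin{lemma}[{\cite[Corollary 13.7]{ssbd}}]\label{lem:ssbd}
Let the losses be nonnegative, convex and $L$-smooth, and let $S$ consist of $K$ independent examples. If $y$ is fixed, $\theta\ge4L/K$, and $P$ minimizes $F_S(w)+\frac\theta2\|w-y\|^2$, then $\E[F(P)-F_S(P)]\le\frac{96L}{\theta K}\E[F_S(P)]$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:upper}}

With $b=K$, the server obtains a minibatch gradient of size $MK$ in each round. Lemma~\ref{lem:ws} then gives the bound $O(LB^2/R^2+\Ecal(n))$.

For the other bound, we follow the argument of~\cite{sst}. Run local SGD from $0$ with $b=1$ and $\eta\le1/(2L)$. After each round, average the last iterates and project the average onto the ball of radius $B$. Convexity and the inequality $\|\nabla f(w;z)\|^2\le2Lf(w;z)$ give
\[
\E\|w_{t+1}-w^*\|^2\le\E\|w_t-w^*\|^2-\eta\,\E[F(w_t)-F(w^*)]+2L\eta^2F_\star
\]
on every machine. Averaging and projection do not increase the mean squared distance to $w^*$. Summing over all steps shows that the average of all local iterates has expected excess risk at most $B^2/(\eta KR)+2L\eta F_\star$. This is $O(\Ecal(KR))$ for $\eta=\min\{1/(2L),B/\sqrt{LF_\star KR}\}$. The server uses whichever method has the smaller bound.\qed

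\subsection{Proof of Theorem \ref{thm:reuse}}

Let $g(y;S)$ be the minimum value in~\eqref{eq:prox}. As a function of $y$, it is nonnegative, convex and $\theta$-smooth, with gradient $\theta(y-P_S(y))$. Also $g(w^*;S)=0$ almost surely. So $g$ defines a problem in $\Pcal(\theta,B,0)$ whose examples are batches, and each round supplies $M$ of its gradients.

By Lemma~\ref{lem:ws}, $R-1$ rounds produce a point $y$ such that, for a fresh batch $S$,
\[
\E[g(y;S)]\lesssim\theta B^2\Big(\frac1{R^2}+\frac1{MR}\Big).
\]
In the last round, output $\hat w=P_S(y)$. Applying Lemma~\ref{lem:ssbd} conditionally on $y$ gives $\E[F(\hat w)]\le25\,\E[F_S(\hat w)]\le25\,\E[g(y;S)]$. Substituting $\theta=4L/K$ completes the proof.\qed

\section{Conclusion}\label{sec:end}

For smooth convex losses, we have found the optimistic risk of local SGD under the best possible outer optimizer, up to logarithmic factors. In the worst case, local SGD steps add nothing to the better of accelerated minibatch SGD and a single machine. This remains true under interpolation, where reusing the local examples does give a linear speedup in few rounds.

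The result has limits. It is a worst-case statement in high dimension, and we have not optimized the powers of the logarithms. It covers every server, but only SGD on fresh examples as the local solver. It does not cover local momentum, local adaptive methods, control variates, or repeated sampling from a small training set. In particular, the minimax rate over all algorithms that use one gradient per example remains open.

\end{document}
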